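\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ws}{\omega_\star}
\newcommand{\te}{t_{\rm exit}}

\title{The escape time of LoRA fine-tuning:\\ a short proof via Gaussian integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A better pre-trained model can take longer to fine-tune. Nwemadji, Loureiro and Barbier quantified this for low-rank adaptation (LoRA) of a single-index model in dimension $d$: the search phase lasts a time $\frac12\tau(\mu)\log d$, where $\mu$ is the pre-training alignment and $\tau$ is determined by two Hermite series. We give a short proof of their result. One Gaussian integration by parts puts the exact dynamics in a form from which the linearization can be read off, and turns both series into one-dimensional Gaussian integrals. The exit time then follows from a one-line inequality. We also prove the formula for the nonlinear gradient flow, and recover the known results on Hermite activations by evaluating two polynomials near $\mu=0$ and $\mu=1$.
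\end{abstract}

\section{Introduction}

Large pre-trained models are commonly adapted to a new task by freezing their weights and training a low-rank correction, a method known as LoRA~\cite{hu}. Experiments show that more pre-training does not always make fine-tuning easier~\cite{springer}. Single-index models, whose training dynamics reduce to a few summary statistics~\cite{bgj}, are a natural place to look for the reason.

Nwemadji \textit{et al.}~\cite{nlb} studied rank-one LoRA in this setting. Their main result~\cite[Prop.~1]{nlb} gives the time needed to leave the \emph{correlated search phase} in terms of two drift coefficients $A$ and $B$. Most of the work lies in finding these coefficients. The loss is expanded in a Hermite basis that changes with the variance of the student. The series is then differentiated term by term, and its gradient is truncated at first order~\cite[Apps.~B and~D]{nlb}. Finally, the resulting linear system is solved~\cite[App.~E.1]{nlb}. We know of no other proof.

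In this work we take the gradient before reducing to summary statistics. The population gradient is a combination of the teacher and student weights, and this already forces the two-dimensional dynamics into the required shape. Our \textbf{main contributions} are the following.
\begin{itemize}
\item First, we reprove the exit-time formula without expanding the loss. The whole argument, from the model to the formula, is Apps.~\ref{app:drift} and~\ref{app:linear}. Hermite polynomials enter only to check, by Parseval's identity, that our $A$ and $B$ are those of~\cite{nlb}.
\item Second, we show that the terms discarded by the linearization do not change the result (App.~\ref{app:flow}), even for a teacher that is only square-integrable (App.~\ref{app:rough}). This goes beyond~\cite{nlb} and is not needed for the first point.
\item Third, we obtain short proofs of the two accompanying results on Hermite activations~\cite[Props.~2 and~3]{nlb}, and correct one constant.
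\end{itemize}

\paragraph{Additional related work.}
Gaussian integration by parts is classical~\cite{price,stein}, and so is its use on teacher--student losses; see for instance~\cite[Lemma~F.1]{simsek} and~\cite[Thm.~3.1]{liu}. Tian~\cite{tian} computed the decomposition of the gradient along the teacher and student weights for ReLU. What we add is its application to the LoRA parametrization. Logarithmic escape from a strict saddle is also well understood. Dixit \textit{et al.}~\cite{dixit} study the role of the initial unstable component, and Jacot \textit{et al.}~\cite{jacot} use invariant escape cones, of which the quadrant in App.~\ref{app:flow} is an elementary case. Other solvable models of transfer and low-rank fine-tuning are studied in~\cite{dayi,jones,duranthon}.

\section{Setting}

We use the model of~\cite{nlb}. The input is $x\sim\mathcal N(0,I_d)$ and the label is $\phi(\ws\cdot x)$, with $\ws\in\mathbb S^{d-1}$. The student predicts $\sigma(w\cdot x)$, where
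\[
w=\mu\ws+u\omega .
\]
The alignment $\mu\in(0,1)$ is fixed, while $u\in\mathbb R$ and $\omega\in\mathbb S^{d-1}$ are trained. Throughout, $z\sim\mathcal N(0,1)$ and $L^2$ refers to the law of $z$.

We call an activation \emph{regular} if it is continuous and piecewise $C^1$, with finitely many pieces and a polynomially bounded derivative. All the activations studied in~\cite{nlb} are regular: linear, erf, ReLU, sigmoid, Hermite polynomials, and their squares.

\subsection{Gradient flow and order parameters}

As in~\cite{nlb}, we work in the limit of vanishing learning rate, where spherical one-pass SGD is replaced by the flow
\begin{equation}\label{eq:flow}
\dot u=-\partial_u\mathcal L,\qquad
\dot\omega=-(I-\omega\omega^\top)\nabla_\omega\mathcal L,\qquad
\mathcal L=\tfrac12\E\big[(\phi(\ws\cdot x)-\sigma(w\cdot x))^2\big].
\end{equation}
The loss depends only on $X=(u,m)$, where $m=\omega\cdot\ws$. The search phase starts with $|X|$ of order $d^{-1/2}$ and ends at
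\[
\te=\inf\{t\ge0:|X(t)|\ge R\},
\]
where $R>0$ may depend on $\mu$ but not on $d$.

\subsection{Hermite coefficients and linearized dynamics}

For $h\in L^2$ write $h_k=\E[h(z)\He_k(z)]$, where $\He_k$ is the monic Hermite polynomial of degree $k$. Put $f(z)=\sigma(\mu z)$ and $g(z)=z\sigma'(\mu z)$. The search phase is described in~\cite{nlb} by
\begin{equation}\label{eq:linear}
\dot X=MX,\qquad M=\begin{pmatrix}B&A\\A&0\end{pmatrix},
\end{equation}
with\footnote{In the notation of~\cite{nlb}, $\sigma_k^{[r]}=\mu^kf_k$ and $\bar\sigma_k^{[r]}=\mu^{k+1}g_k$ at $r=\mu^2$. We take $B$ from the gradient computed in App.~D.1 of that paper. The display in its main text has a misplaced factorial and omits the $k=0$ term $\phi_0g_0/\mu$. Prop.~\ref{prop:exit}(i) holds under either reading.}
\begin{equation}\label{eq:series}
A=\sum_{k\ge0}\frac{g_k(\phi_k-f_k)}{k!},\qquad
B=-\sum_{k\ge0}\frac1{k!}\Big[\frac{g_kf_k}{\mu}+\phi_k\Big(\frac{kf_k}{\mu^2}-\frac{g_k}{\mu}\Big)\Big].
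\end{equation}
If $A\ne0$, the eigenvalues $\lambda_\pm=\frac12\big(B\pm\sqrt{B^2+4A^2}\big)$ of $M$ have product $-A^2$, so $\lambda_+>0>\lambda_-$. The unit vector $\mathbf e$ in the direction of $(\lambda_+,A)$ is an eigenvector for $\lambda_+$.

\paragraph{Initialization.}
We say that $X_0=X(0)$ is \emph{at scale $d^{-1/2}$} if, for a constant $C$ independent of $d$,
\begin{equation}\label{eq:init}
|X_0|\le Cd^{-1/2},\qquad |\mathbf e\cdot X_0|\ge C^{-1}d^{-1/2}.
\end{equation}
The second condition is implicit in~\cite{nlb}. It cannot be dropped, since a solution of~\eqref{eq:linear} with $\mathbf e\cdot X_0=0$ tends to the origin.

Random initialization is covered as follows. Let $\omega(0)$ be uniform, and let $\sqrt d\,u(0)$ be independent of it and bounded in probability; the usual choice $u(0)=0$ is allowed. Since $\sqrt d\,m(0)$ converges in law to $\mathcal N(0,1)$ and $A\neq0$, condition~\eqref{eq:init} holds with probability arbitrarily close to one for large $C$ and $d$. The conclusions of Prop.~\ref{prop:exit} then hold in probability.

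\section{Main results}

The flow has almost the form~\eqref{eq:linear} before any approximation is made.

\begin{lemma}[Exact drift]\label{lem:drift}
Let $\phi,\sigma$ be regular. For $|u|<\mu$, the flow~\eqref{eq:flow} satisfies
\begin{equation}\label{eq:exact}
\dot u=b\,u+a\,m,\qquad \dot m=(1-m^2)\,a\,u,
\end{equation}
where $a,b$ are continuous functions of $(u,m)$ that do not depend on $d$. Their values at $u=0$ are the coefficients~\eqref{eq:series}, and
\begin{equation}\label{eq:closed}
A=\E\big[(\phi(z)-\sigma(\mu z))\,z\sigma'(\mu z)\big],\qquad
B=\frac{A-\E[\phi'(z)\sigma'(\mu z)]}{\mu}.
\end{equation}
In particular, $\dot X=MX+o(|X|)$ as $X\to0$.
\end{lemma}

The proof is in App.~\ref{app:drift}.

\subsection{Escaping time}

\begin{proposition}[Exit time]\label{prop:exit}
Assume $A\ne0$ and~\eqref{eq:init}, and let
\[
\tau(\mu)=\frac1{\lambda_+}=\frac{-B+\sqrt{B^2+4A^2}}{2A^2}.
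\]
\begin{enumerate}
\item[(i)] For the linearized dynamics~\eqref{eq:linear} and every fixed $R>0$,
\[
\te=\frac{\tau(\mu)}2\log d+O(1).
\]
\item[(ii)] Let $\phi,\sigma$ be regular. More generally, suppose only that $\sigma$ is locally absolutely continuous, that $\phi,\sigma,\sigma'\in L^2$, and that the series defining $B$ converges. There is $R_0=R_0(\phi,\sigma,\mu)>0$ such that, for every fixed $R\in(0,R_0]$, the solutions of the nonlinear flow~\eqref{eq:flow} satisfy $\te\sim\frac12\tau(\mu)\log d$ as $d\to\infty$.
\end{enumerate}
\end{proposition}

\begin{remark}
Part (i) is~\cite[Prop.~1]{nlb}. It holds for all activations for which $A$ and $B$ are defined, and is proved in App.~\ref{app:linear}. Part (ii) is proved in Apps.~\ref{app:flow} and~\ref{app:rough}. Some hypothesis beyond square-integrability is needed for the flow to have a linearization at all. For $\phi=\sigma=\operatorname{sign}$, the loss is proportional to the angle between $w$ and $\ws$, and has a corner at $u=0$.
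\end{remark}

\begin{remark}
Let $\ell(\mu)=\frac12\E[(\phi(z)-\sigma(\mu z))^2]$ be the loss of the pre-trained model. The first formula in~\eqref{eq:closed} says that $A=-\ell'(\mu)$. The alignments excluded from Prop.~\ref{prop:exit} are therefore the critical points of $\ell$.
\end{remark}

\subsection{Well-specified activation function}

We now take $\sigma=\phi$.

\paragraph{(a) Linear and ReLU activations.}
For the linear activation, \eqref{eq:closed} gives $A=1-\mu$ and $B=-1$, so $\tau$ increases with $\mu$. For ReLU both coefficients are halved, so $\tau$ is exactly twice as large and is also increasing on $(0,1)$. The initial decrease reported for ReLU in~\cite{nlb} may come from the omitted $k=0$ term, without which $B$ would equal $-\frac12-\frac1{2\pi\mu}$.

\paragraph{(b) Strong pre-training.}
Let $\sigma$ be regular and non-constant. As $\mu\to1^-$, dominated convergence in~\eqref{eq:closed} gives $A/(1-\mu)\to\E[z^2\sigma'(z)^2]$ and $B\to-\E[\sigma'(z)^2]$. Whenever $A\to0$ and $B$ has a negative limit, $\tau\sim|B|/A^2$. Hence
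\begin{equation}\label{eq:strong}
\tau(\mu)\sim\frac{\E[\sigma'(z)^2]}{\big(\E[z^2\sigma'(z)^2]\big)^2}\,\frac1{(1-\mu)^2}\qquad(\mu\to1^-).
\end{equation}
Strong pre-training thus delays the escape for every such activation.

\paragraph{(c) Pure Hermite activations.}
Let $\sigma=\He_k$ with $k\ge3$. Following~\cite{nlb}, we rescale time so that $A$ and $B$ are divided by $k\cdot k!$.

\begin{proposition}\label{prop:odd}
If $k$ is odd, there is $\tilde\mu\in(0,1)$ with $A(\tilde\mu)=0$, and $\tau(\mu)\to\infty$ as $\mu\to\tilde\mu$. At $\mu=\tilde\mu$, for $|X_0|=O(d^{-1/2})$, one has $\te/\log d\to\infty$ for both~\eqref{eq:flow} and~\eqref{eq:linear}.
\end{proposition}

\begin{proposition}\label{prop:extreme}
Let $c_p=4^{-p}\binom{2p}{p}$. As $\mu\to1^-$,
\[
\tau(\mu)\sim\frac{4}{(2k-1)^2(1-\mu^2)^2}.
\]
As $\mu\to0^+$, $\tau(\mu)\to1/c_p$ if $k=2p$, and $\tau(\mu)\sim1/(c_p\mu^2)$ if $k=2p+1$.
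\end{proposition}

Both are proved in App.~\ref{app:hermite}. They recover~\cite[Props.~2 and~3]{nlb}, except for the last constant. It is printed there as $-B(0)/c_p$, which equals $1$, and should be $-B(0)/c_p^2$. For example, $k=3$ gives $B=-\frac12(1-4\mu^2+5\mu^4)$ and $A=\mu B+\mu^2$, so $\tau\sim2/\mu^2$.

\paragraph{Discussion.}
The length of the search phase is governed by two Gaussian integrals: the slope of the pre-trained loss, and the correlation of $\phi'$ with $\sigma'$. Like the result of~\cite{nlb}, ours concerns a vanishing learning rate. We do not determine how large the step size of SGD can be before the prefactor $\tau$ changes.

\appendix

\section{Population loss analysis: proof of Lemma~\ref{lem:drift}}\label{app:drift}

We use Stein's identity $\E[zh(z)]=\E[h'(z)]$, valid for locally absolutely continuous $h$ with $\E|h'(z)|<\infty$~\cite{stein}.

\begin{proof}
Since $|u|<\mu$, we have $w\ne0$, so $w\cdot x$ almost surely avoids the corners of $\sigma$. By dominated convergence we may differentiate under the expectation, and the quantities
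\[
v=-\nabla_w\mathcal L=\E\big[(\phi(\ws\cdot x)-\sigma(w\cdot x))\,\sigma'(w\cdot x)\,x\big],\qquad
\alpha=\E\big[\phi'(\ws\cdot x)\,\sigma'(w\cdot x)\big]
\]
are continuous in $w$.

Let $\xi$ be a unit vector orthogonal to $w$. Moving $x$ along $\xi$ leaves $w\cdot x$ unchanged, so Stein's identity in this direction gives $v\cdot\xi=\alpha\,\ws\cdot\xi$. Thus $v-\alpha\ws$ is a multiple of $w$:
\[
v=\alpha\ws+bw=a\ws+bu\,\omega,\qquad b=\frac{(v-\alpha\ws)\cdot w}{|w|^2},\qquad a=\alpha+\mu b .
\]
The scalars $a,b$ are continuous. They depend only on the law of $(\ws\cdot x,w\cdot x)$, hence only on $(u,m)$. By the chain rule, \eqref{eq:flow} gives $\dot u=v\cdot\omega$ and $\dot m=u\,v\cdot(\ws-m\omega)$, which is~\eqref{eq:exact}.

At $u=0$ we have $w=\mu\ws$, so $a=v\cdot\ws=\E[(\phi-f)g]$ and $b=(a-\alpha)/\mu$. These are the expressions~\eqref{eq:closed}. Finally, Parseval's identity and the relation $(h')_{k-1}=h_k$ give
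\[
a=\sum_{k\ge0}\frac{g_k(\phi_k-f_k)}{k!},\qquad
\mu\alpha=\E[\phi'f']=\sum_{k\ge0}\frac{k\,\phi_kf_k}{k!},
\]
so $a$ and $b$ equal the series~\eqref{eq:series}.
\end{proof}

\section{Escaping the correlated search phase}

\subsection{Linearized dynamics: proof of Prop.~\ref{prop:exit}(i)}\label{app:linear}

As in~\cite[App.~E.1]{nlb}, the rate is the top eigenvalue of $M$.

\begin{proof}
The matrix $M$ is symmetric with top eigenpair $(\lambda_+,\mathbf e)$, so
\[
|\mathbf e\cdot X_0|\,e^{\lambda_+t}\le|X(t)|\le|X_0|\,e^{\lambda_+t}.
\]
For large $d$, therefore, $\tau\log(R/|X_0|)\le\te\le\tau\log(R/|\mathbf e\cdot X_0|)$. By~\eqref{eq:init}, both bounds are $\frac\tau2\log d+O(1)$.
\end{proof}

This completes the proof of the main result of~\cite{nlb}. The remaining sections prove the extensions and the corollaries.

\subsection{Nonlinear flow: proof of Prop.~\ref{prop:exit}(ii)}\label{app:flow}

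We use only that $X$ follows a continuous vector field, independent of $d$, with
\begin{equation}\label{eq:smallo}
\dot X=MX+o(|X|).
\end{equation}
This is Lemma~\ref{lem:drift} for regular activations, and Lemma~\ref{lem:rough} below in general.

\begin{proof}
Let $q=\mathbf e\cdot X$. Changing the signs of the coordinates if necessary, assume $A>0$ and $q(0)>0$. Both entries of $\mathbf e$ are then at least some $\kappa>0$. On the quadrant $Q=\{u,m\ge0\}$ we have $\kappa|X|\le q\le|X|$, so~\eqref{eq:smallo} gives
\begin{equation}\label{eq:clock}
\dot q=(\lambda_++o(1))\,q\qquad\text{on $Q$, as }q\to0 .
\end{equation}
On the edge $u=0$ of $Q$ we have $\dot u=(A+o(1))m$, and on the edge $m=0$ we have $\dot m=(A+o(1))u$. Choose $R_0$ so small that, for $X\in Q$ with $0<|X|\le R_0$, the field points strictly inwards on both edges and $\dot q\ge\lambda_+q/2$. A trajectory that enters the interior of $Q$ before $\te$ then stays in $Q$ until $\te$, which is finite.

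The trajectory enters $Q$ in bounded time. For fixed $T$, Gr\"onwall's inequality gives $X(t)=e^{tM}X_0+o(|X_0|)$ uniformly on $[0,T]$ as $d\to\infty$. Since $\lambda_-<0$, for large $d$ we get
\[
\big|X(T)-q(0)e^{\lambda_+T}\mathbf e\big|\le2|X_0|\le2C^2q(0).
\]
Fix $T$ with $\kappa e^{\lambda_+T}>2C^2$. Then $X(T)$ lies in the interior of $Q$, and $q(T)\asymp d^{-1/2}$.

From then on $q$ increases, up to $q(\te)\in[\kappa R,R]$, so
\[
\te-T=\int_{q(T)}^{q(\te)}\frac{dq}{\dot q}.
\]
Given $\varepsilon>0$, by~\eqref{eq:clock} there is $\delta\in(0,\kappa R)$ such that the integrand lies between $(\tau-\varepsilon)/q$ and $(\tau+\varepsilon)/q$ for $q\le\delta$. The range $q\ge\delta$ contributes at most $2\tau\log(R/\delta)$. Hence $|\te-\frac\tau2\log d|\le\frac\varepsilon2\log d+O(1)$, and $\varepsilon$ is arbitrary.
\end{proof}

\subsection{Pure Hermite polynomials: proof of Props.~\ref{prop:odd} and~\ref{prop:extreme}}\label{app:hermite}

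If $h$ is a polynomial of degree at most $j$, then $\E[\He_j\,h]$ is $j!$ times its coefficient of $z^j$. So for $\sigma=\phi=\He_k$, both $\E[\phi(z)z\sigma'(\mu z)]$ and $\E[\phi'(z)\sigma'(\mu z)]$ equal $k\cdot k!\,\mu^{k-1}$. Applying Stein's identity to the remaining term $\E[z(\sigma\sigma')(\mu z)]$ of~\eqref{eq:closed}, and rescaling, we obtain the polynomials
\begin{equation}\label{eq:hermite}
B(\mu)=-\frac{\E\big[(\sigma'^2+\sigma\sigma'')(\mu z)\big]}{k\cdot k!},\qquad A(\mu)=\mu B(\mu)+\mu^{k-1}.
\end{equation}
Recall that $\He_{2p}(0)^2=((2p-1)!!)^2=(2p)!\,c_p$. If $k=2p$, then $\sigma'(0)=0$ and $\sigma''(0)=-k\sigma(0)$, so $B(0)=c_p$. If $k=2p+1$, then $\sigma(0)=0$ and $\sigma'(0)=k\He_{2p}(0)$, so $B(0)=-c_p$. In both cases $A\sim\mu B(0)$ as $\mu\to0$, because $k\ge3$.

\begin{proof}[Proof of Prop.~\ref{prop:odd}]
For odd $k$, $A$ is negative just above $0$. It is positive just below $1$, by the limit preceding~\eqref{eq:strong}. So it vanishes at some $\tilde\mu\in(0,1)$. By~\eqref{eq:hermite}, $B(\tilde\mu)=-\tilde\mu^{k-2}<0$, and hence $\tau\sim|B|/A^2\to\infty$ as $\mu\to\tilde\mu$.

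At $\tilde\mu$ the matrix $M$ is negative semidefinite. For either dynamics and any $\varepsilon>0$, there is thus $\delta\in(0,R)$ such that $X\cdot\dot X\le\varepsilon|X|^2$ when $|X|\le\delta$. This gives $\te\ge\varepsilon^{-1}\log(\delta/|X_0|)$, so $\te/\log d\to\infty$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:extreme}]
Let $\mu\to0^+$. For even $k$ we have $\lambda_+\to B(0)=c_p$. For odd $k$ we have $\tau\sim|B|/A^2\sim1/(c_p\mu^2)$.

For $\mu\to1^-$, the identities $\sigma'=k\He_{k-1}$ and $z\sigma'=k\He_k+k(k-1)\He_{k-2}$ give $\E[\sigma'^2]=k\cdot k!$ and $\E[z^2\sigma'^2]=(2k-1)\,k\cdot k!$. The rescaling multiplies $\tau$ by $k\cdot k!$, so~\eqref{eq:strong} becomes $\tau\sim(2k-1)^{-2}(1-\mu)^{-2}$. The claim follows since $1-\mu^2\sim2(1-\mu)$.
\end{proof}

\section{Beyond regular activations}\label{app:rough}

If the teacher has no derivative, $B$ is defined only by its series. To justify the linearization in this case, we work with the length and the direction of $w$, in a fixed Hermite basis.

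\begin{lemma}\label{lem:rough}
Under the general hypotheses of Prop.~\ref{prop:exit}(ii), $\mathcal L(u,m)$ is $C^1$ near the origin and~\eqref{eq:smallo} holds.
\end{lemma}

\begin{proof}
Put $f^s(z)=\sigma(sz)$. For $s$ in a compact subset of $(0,1)$, comparison of Gaussian densities shows that $h\mapsto h(sz)$ and $h\mapsto zh(sz)$ are uniformly bounded operators on $L^2$. They are strongly continuous in $s$, by density of the continuous functions with compact support. Hence $s\mapsto f^s$ is $C^1$ in $L^2$, with derivative $z\sigma'(sz)$. In particular $A=\langle\phi-f,g\rangle$ and $B=A/\mu-K/\mu^2$, where $K=\sum_kk\phi_kf_k/k!$ converges by hypothesis.

Let $s=|w|=(\mu^2+2\mu um+u^2)^{1/2}$ and $\rho=(\mu+um)/s$. With gradients taken in $(u,m)$,
\[
1-\rho^2=\frac{u^2(1-m^2)}{s^2},\qquad
\nabla s=\frac{(u+\mu m,\ \mu u)}{s},\qquad
\nabla\rho=\frac{\big(-\mu u(1-m^2),\ u^2(u+\mu m)\big)}{s^3}.
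\]
All estimates below are for $0\ne u\to0$, uniformly in $|m|\le\frac12$. Thus $1-\rho\asymp u^2$ and $\|f^s-f\|=O(|s-\mu|)=O(|u||X|)$.

Mehler's formula~\cite{janson} states that $\E[\phi(z)h(z')]=\langle P_\rho\phi,h\rangle$ for $\phi,h\in L^2$ and jointly Gaussian standard variables $z,z'$ with correlation $\rho$, where $P_\rho\phi=\sum_k\rho^k\phi_k\He_k/k!$. So $\mathcal L=\frac12\|\phi\|^2+\frac12\|f^s\|^2-\langle P_\rho\phi,f^s\rangle$, and
\[
-\partial_s\mathcal L=\langle P_\rho\phi-f^s,\partial_sf^s\rangle=A+o(1),\qquad
-\partial_\rho\mathcal L=\langle\partial_\rho P_\rho\phi,f\rangle+\langle\partial_\rho P_\rho\phi,f^s-f\rangle .
\]
The first term of $-\partial_\rho\mathcal L$ tends to $K$ by Abel's theorem. For the second, the multipliers $(1-\rho)k\rho^{k-1}$ are at most $1$ and tend to $0$ for each $k$. Dominated convergence gives $\|\partial_\rho P_\rho\phi\|=o(u^{-2})$, so this term is $o(|X|/|u|)$. Since $\nabla\rho=O(|u|)$, the chain rule yields
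\[
-\nabla\mathcal L=A\,(m+u/\mu,\ u)-K\,(u/\mu^2,\ 0)+o(1)\,|X|=MX+o(1)\,|X| .
\]
Thus the gradient of the continuous function $\mathcal L$ extends continuously across $u=0$, and $\mathcal L$ is $C^1$ near the origin. The flow~\eqref{eq:flow} reads $\dot X=-(\partial_u\mathcal L,\,(1-m^2)\partial_m\mathcal L)$, which gives~\eqref{eq:smallo}.
\end{proof}

\end{document}
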